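# Sampling bilevel signals with no initial condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a signal on the whole real line that switches between 0 and 1, sampled uniformly with a B-spline of degree $d\ge1$. We ask when no other bilevel signal has the same samples. Call a signal *guarded* if its transitions keep a fixed positive distance from each other and from the knots. For guarded signals we give a necessary and sufficient condition in every degree: each sampling interval must lie in the support of a spline that vanishes at all transitions and whose reciprocal size has a divergent sum in both directions of time.

For guarded signals with one transition per sampling interval, uniqueness becomes a recurrence property. With the hat kernel, the signal is determined exactly when an associated random walk is recurrent. If the transition offsets are i.i.d. and symmetric about the middle of the interval, the signal is almost surely determined for odd $d$, and almost surely not determined for even $d$. We also show that the checkerboard with unit cubes centred at the sampling points is determined by its hat samples in dimensions one and two, and in no higher dimension.

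**Index Terms**

Sampling, finite rate of innovation, bilevel signals, B-splines, total positivity, recurrence, Lyapunov exponents.

## I. Introduction

A bilevel signal $x(t)$ takes the values 0 and 1 and has a locally finite set $\Lambda$ of transitions. Its rate of innovation is the number of transitions per unit of time. Let $\varphi_d$ be the B-spline of degree $d\ge1$ with integer knots and support $[0,d+1]$. Taking the sampling interval to be 1, the samples are

$$y_n=\langle x,B_n\rangle,\qquad B_n(t)=\varphi_d(t-n),\quad n\in\mathbb Z. \tag{1}$$

Vetterli, Marziliano and Blu [17, Sec. VI] recover such signals from box and hat samples by moving forward from a known initial condition. They leave sufficiency in higher degrees unproved. Ramesh, Atallah and Sun [13] extend the forward recursion to positive causal kernels, for causal signals with at most one transition per sample. The local methods of Dragotti, Vetterli and Blu [5] sample above the rate of innovation.

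The initial condition matters. The square wave with transitions at $n+\varepsilon$, $n\in\mathbb Z$, has hat samples that alternate between $\frac12\pm\varepsilon(1-\varepsilon)$. The offsets $\varepsilon$ and $1-\varepsilon$ therefore cannot be told apart.

With finitely many samples, there is a classical test for uniqueness. One looks for a combination of the kernels that is positive where $x=1$ and negative where $x=0$. This idea comes from the Markov moment problem [8]. It has been used in tomography [6], and by Mao [10] for binary signals with missing frequencies. On the whole line the test fails, since each of the square waves above has the sign pattern of a linear spline. This raises three questions:

1. Which two-sided bilevel signals are determined by their samples?
2. Is a typical signal determined when it is sampled exactly at its rate of innovation?
3. Does the answer depend on the dimension?

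We answer the first two for guarded signals and the third for the checkerboard. The missing ingredient in the classical test is a growth condition on the spline, and we find the exact one. To our knowledge, no necessary and sufficient condition was known for two-sided signals, even with the hat kernel.

Section II gives the definitions. Section III proves the criterion, and also settles the case of a known past in every degree. Section IV treats the critical rate, and Section V the checkerboard. The Appendix establishes the four lemmas on splines that are used in Section III.

## II. Determined signals and recurrent splines

The intervals $I_n=[n,n+1]$ are called *cells*. Signals that agree almost everywhere are identified, and we write $\sigma=2x-1$.

*Definition 1:* A bilevel signal $x$ is **determined on a cell** if every measurable $\tilde x:\mathbb R\to[0,1]$ with the same samples agrees with $x$ on that cell. It is **determined** if this holds on all cells.

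Whenever uniqueness fails in our theorems, the second signal can be taken to be bilevel. The results are thus unchanged if $\tilde x$ is required to be bilevel. Unlike in [17], $\tilde x$ need not obey a bound on its local rate of innovation.

*Definition 2:* A set is **guarded** if, for some $\eta\in(0,\frac12]$, its points are at distance at least $\eta$ from each other and from $\mathbb Z$. A bilevel signal is guarded if $\Lambda$ is.

A *spline* is a sum $s=\sum_i s_iB_i$ with arbitrary real coefficients. We put

$$\|s\|_n=\max_{I_n}|s|,\qquad \bar s=\sum_i|s_i|B_i,\qquad \omega(t)=\min\{1,\operatorname{dist}(t,\Lambda)\}.$$

*Definition 3:* A spline is **recurrent** if, with the convention $1/0=\infty$,

$$\sum_{n\ge m}\frac1{\|s\|_n}=\sum_{n\le m}\frac1{\|s\|_n}=\infty\quad\text{for every }m\in\mathbb Z. \tag{2}$$

Positive constants $c,C$ depend only on $d$ and $\eta$, and $\asymp$ denotes equality up to such constants. We use the following standard facts [2], [4].

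- **[B1]** The $d+1$ B-splines active on a cell form a basis for the polynomials of degree at most $d$. Hence $\|s\|_n\asymp\max_{n-d\le i\le n}|s_i|$, and $\bar s(t)\asymp\|s\|_n$ for $t\in[n+\eta,n+1-\eta]$.
- **[B2]** For increasing points $t_k$ and indices $i_l$, we have $\det(B_{i_l}(t_k))\ge0$. The determinant is positive exactly when all $B_{i_k}(t_k)$ are positive.
- **[B3]** A finite combination of B-splines of one degree has no more sign changes than its coefficients. The derivative $s'$ has coefficients $s_i-s_{i-1}$ in degree $d-1$.
- **[B4]** The function $\varphi_d'/\varphi_d$ is strictly decreasing on the support. Indeed, $\varphi_d$ is log-concave as a convolution of boxes, and its pieces are nonconstant polynomials.

A nonzero finite combination of B-splines is **elementary** for a set if it vanishes on that set and no nonzero combination of a proper subset of its B-splines does.

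## III. Bilevel signals of infinite length

We can now state the main result.

**Theorem 1:** Let $x$ be a guarded bilevel signal, let $d\ge1$, and let $I$ be a cell. Then $x$ is determined on $I$ if and only if some recurrent spline vanishes on $\Lambda$ and is not identically zero on $I$.

If there is no such spline, a bilevel signal with the same samples, differing from $x$ on $I$, is obtained by inserting one pulse in $I$ and moving the transitions within their cells by summable amounts. In particular, it has the same rate of innovation as $x$.

### A. Sufficiency

*Proof:* Let $s$ be a recurrent spline vanishing on $\Lambda$. We first give it the correct signs. We then show that a second signal would force one of the series (2) to converge.

1\. Fix $N$ and keep the terms of $s$ that are active on $[-N,N]$. Every vector in a subspace of $\mathbb R^m$ is a sum of vectors of minimal support in that subspace, with no cancellation in any coordinate [14]. The truncated spline is therefore a sum of splines $u^j$, elementary for $\Lambda\cap[-N,N]$, with $\sum_j|u^j_i|=|s_i|$ for the retained indices.

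By Lemma 1, each $\sigma u^j$ has one sign on $[-N,N]$. Replace $u^j$ by $-u^j$ when this sign is negative, add the results, and apply Lemma 2 to each term. Letting $N\to\infty$ along a subsequence gives a spline $w$ with

$$|w_i|\le|s_i|\ \text{ for all } i,\qquad \sigma w\ge c\,\bar s\,\omega\ \text{ on }\mathbb R. \tag{3}$$

2\. Let $\tilde x$ have the same samples as $x$, and put $h=x-\tilde x$. Then $\sigma h=|h|\le1$ and $\langle h,B_i\rangle=0$ for all $i$. Define the flux through the integer $p$ by

$$F_p=\sum_i w_i\int_p^\infty hB_i\,dt .$$

Only the indices $p-d\le i<p$ contribute. With $w^p=\sum_{i=p-d}^{p-1}w_iB_i$, we have

$$F_p=\int_p^{p+d}hw^p=-\int_{p-d}^{p}hw^p,\qquad F_p-F_{p+1}=\int_{I_p}hw\ge c\int_{I_p}|h|\,\bar s\,\omega. \tag{4}$$

Thus $F_p$ is nonincreasing.

Put $a_p=\|s\|_p$, so that $|w^p|\le\min\{\bar s,Ca_p\}$. For any $r>0$, splitting $[p,p+d]$ into the sets $\{\omega\le r\}$ and $\{\omega>r\}$ gives

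$$|F_p|\le Ca_p\,r+\frac Cr\,(F_p-F_{p+d}).$$

We optimize in $r$ and argue in the same way on $[p-d,p]$, obtaining

$$F_p^2\le Ca_p(F_p-F_{p+d}),\qquad F_p^2\le Ca_p(F_{p-d}-F_p). \tag{5}$$

3\. Suppose that $F_m>0$. For $p\le m-d$, the first inequality gives $a_p>0$ and

$$\frac1{a_p}\le C\Big(\frac1{F_{p+d}}-\frac1{F_p}\Big).$$

Hence $\sum_{p\le m-d}1/a_p\le Cd/F_m$, contrary to (2). The second inequality excludes $F_m<0$ in the same way. So $F\equiv0$, and (4) shows that $h=0$ on every cell where $s\not\equiv0$. ■

### B. Necessity

*Proof:* Take $I=I_0$, and suppose that every recurrent spline vanishing on $\Lambda$ vanishes on $I_0$. We construct a summable stream of Diracs whose samples are all zero, and use its weights as velocities for the transitions.

Let $\tau=\eta/2$. The set $\Lambda\cup\{\tau\}$ is guarded. List it in increasing order as $(t_k)$ with $t_0=\tau$, putting $t_k=\pm\infty$ if the list ends on one side. We shall match these points with consecutive B-splines, in the spirit of de Boor's main diagonal of a band matrix [3].

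1\. *Matchings.* Let $J_i=(i,i+d)$, the set where both $B_{i-1}$ and $B_i$ are positive. For $g\in\{-d,\dots,0\}$, consider the conditions

$$t_k\in J_{g+k}\quad\text{(right)},\qquad t_{-k}\in J_{g-k+1}\quad\text{(left)},\qquad k\ge1. \tag{6}$$

On each side there are three possibilities:

- $g$ is *unending* if the condition never fails.
- $g$ is *crowded* if the first failure has $t_k<g+k$ on the right, or $t_{-k}>g-k+1+d$ on the left.
- $g$ is *sparse* if the first failure is at the other end of the interval.

Suppose that $g$ is crowded on neither side. Let $p$ and $r$ count the points before the first failure on the left and on the right, capped at $N$. Evaluate $B_{g-p},\dots,B_{g+r}$ at $t_{-p},\dots,t_{-1},t_1,\dots,t_r$. By [B2], all maximal minors of this matrix are positive. Its kernel is thus spanned by an elementary spline $u^{g,N}$, whose coefficients are proportional to these minors with alternating signs. We normalize it by $\|u^{g,N}\|_0=1$.

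On a sparse side, the first failing point and all later ones lie outside the support. Hence $u^{g,N}(t_k)=0$ for $0<|k|\le N$. By Lemma 4, a subsequence converges coefficientwise to a spline $u^g$, and we use the same subsequence for all $g$. The limit vanishes on $\Lambda$. It is nonzero on $I_0$ and on every cell of an unending side.

By assumption $u^g$ is not recurrent. Since it is eventually zero on a sparse side, the series $\sum_n1/\|u^g\|_n$ converges on some unending side.

2\. *Choice of $g$.* Call $g$ *open* on a side if it is crowded there, or if $u^g$ is defined and its series converges there. By step 1, every $g\in\{-d,\dots,0\}$ is open on some side. Declare $1$ to be open on the right, and $-d-1$ to be open on the left. Fix the least $g\in\{-d,\dots,1\}$ that is open on the right. Then $g-1$ is open on the left.

Let $K=0$ if $g=1$, let $K$ be the index of the first failure if $g$ is crowded on the right, and let $K=N$ otherwise. Define $L$ in the same way from $g-1$ on the left, with $L=0$ if $g=-d$. We take $N$ large enough that $K,L\le N$.

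For $-L\le k<K$, the function $B_{g+k}$ is positive at both $t_k$ and $t_{k+1}$. For $k\ge0$ this follows from $g+k<t_k<t_{k+1}<g+k+d+1$, and the left side is symmetric. The matrix of $B_{g-L},\dots,B_{g+K-1}$ at $t_{-L},\dots,t_K$ therefore has positive maximal minors $\Delta_k$, where $\Delta_k$ omits $t_k$.

Put $c_k^N=(-1)^k\Delta_k/\Delta_0$ for $-L\le k\le K$, and $c^N_k=0$ otherwise. Then $c_0^N=1$ and

$$\sum_kc^N_kB_i(t_k)=0,\qquad g-N\le i\le g+N-1. \tag{7}$$

For $g-L\le i<g+K$, this is Cramer's rule. If $K<N$ then $t_K<g+K$, so the later B-splines vanish at all the points used. The same holds on the left if $L<N$.

3\. *Summability.* Suppose that $g$ is open on the right through $u^g$, so that $K=N$. Write $u=u^{g,N}$ and fix $1\le k\le N$. Construct $v$ in the same way as $u$, with $t_k$ replaced by $t_k+\eta/4$, and give it the same last coefficient as $u$.

By Lemma 3, $|v_i|\asymp|u_i|$ for all $i$. Lemma 2 then gives $|v(t_k)|\ge c\|u\|_{\lfloor t_k\rfloor}$. The difference $u-v$ involves only B-splines covered by (7), so

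$$u(\tau)-v(\tau)-c_k^Nv(t_k)=0.$$

It follows that

$$\limsup_N|c_k^N|\le C/\|u^g\|_{\lfloor t_k\rfloor}, \tag{8}$$

where $N$ runs through our subsequence. The right side is summable over $k\ge1$, because a cell contains at most $1/\eta$ transitions. The same argument applies on the left when $g-1$ is open through $u^{g-1}$.

If $g$ is crowded on the right, then $K$ is fixed. The equations (7) for $g\le i<g+K$ express $c_1^N,\dots,c_K^N$, through a fixed invertible matrix, in terms of a fixed finite set of weights with $k\le0$. They are bounded in $N$ if those weights are. The left side is similar, and if both $K$ and $L$ are fixed then nothing depends on $N$. In every case, $\sum_k\limsup_N|c_k^N|<\infty$.

4\. *Moving the transitions.* For $\delta\in\ell^1$ with $\|\delta\|_1<\eta/8$, let $c_k^N(\delta)$ be the weights for the points $t_k+\delta_k$. These points are still guarded and lie in the same cells. By Lemma 3,

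$$|c_k^N(\delta)|\le e^{C\|\delta-\delta'\|_1}\,|c_k^N(\delta')|, \tag{9}$$

and the signs do not depend on $\delta$. The weights are thus equicontinuous. Since $\ell^1$ is separable, a further subsequence converges for all $k$ and $\delta$.

By step 3 and (9), the limit $\delta\mapsto(c_k(\delta))$ is a Lipschitz map into $\ell^1$. It satisfies $c_0=1$ and

$$\sum_kc_k(\delta)B_i(t_k+\delta_k)=0\quad\text{for all }i\in\mathbb Z. \tag{10}$$

Put $e_0=1-2x(\tau)$, and $e_k=x(t_k^-)-x(t_k^+)$ for $k\neq0$. For small $\theta>0$, Picard's theorem solves

$$\frac{d\delta_k}{d\theta}=e_0e_k\,c_k(\delta),\qquad\delta(0)=0,$$

in $\ell^1$. Note that $\delta_0=\theta$. Let $x_\theta$ be obtained from $x$ by moving each transition $t_k$ to $t_k+\delta_k(\theta)$ and reversing the level on $(\tau,\tau+\theta)$. By (10),

$$\frac d{d\theta}\langle x_\theta,B_i\rangle=\sum_ke_kB_i(t_k+\delta_k)\frac{d\delta_k}{d\theta}=0 .$$

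So $x_\theta$ has the same samples as $x$ and differs from it on $I_0$. ■

The guard cannot simply be dropped. Let $s$ be the linear spline with $s(n)=1+n^2$ for even $n$ and $s(n)=-1/(1+n^2)$ for odd $n$, and let $x=1_{\{s>0\}}$. The splines vanishing on $\Lambda$ are the multiples of $s$, and $s$ is not recurrent. However, testing $h=x-\tilde x$ against $s$ truncated at odd $\pm N$ gives $\int_{-N}^N|hs|\le1/(1+N^2)$. Hence $x$ is determined.

When $x$ is determined on $I$, it can be reconstructed there by convex feasibility. Choose any $x_N$ with values in $[0,1]$ that matches $y_n$ for $|n|\le N$. Every weak-* limit point has all the samples of $x$, so $\int_I|x-x_N|=\int_I\sigma(x-x_N)\to0$.

### C. Counting transitions

Away from the critical rate, the criterion reduces to a count.

**Corollary 1:** Let $x$ be guarded.

(a) If some $m$ consecutive cells contain at least $m+d$ transitions, then $x$ is not determined.

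(b) If this never happens, and both $m-\#(\Lambda\cap[0,m])$ and $m-\#(\Lambda\cap[-m,0])$ are unbounded above, then $x$ is determined.

*Proof:* (a) Otherwise, Theorem 1 and (3) give for each of these cells a spline $w$ with $\sigma w\ge0$, nonzero almost everywhere on that cell. The sum of these splines has at least $m+d$ sign changes on the $m$ cells. Only $m+d$ B-splines are active there, which contradicts [B3].

(b) By translation it is enough to treat $I_0$. Suppose that every $g\in\{-d,\dots,0\}$ is crowded on some side. Step 2 above then gives fixed $K$ and $L$, with $K+L$ transitions in $(g-L+d,\,g+K)$. This interval consists of $K+L-d$ cells, which is excluded.

Thus some $g$ is crowded on neither side. By (6) and the unboundedness assumption, it is sparse on both. The spline $u^g$ then has compact support, so it is recurrent. ■

### D. Signals with a known past

For comparison, we prove the sufficiency statement for higher degrees that was left open in [17, Sec. VI-A]. It needs no guard.

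**Proposition 1:** Let two bilevel signals agree for $t<0$, and let each have at most $d+1$ transitions in every interval $[n,n+d+1)$. If their samples agree, they are equal.

*Proof:* Suppose that they first separate at $\theta\in[n,n+1)$. Exactly one of them, say $x$, has a transition at $\theta$. Then $x$ has at most $d$ transitions in $(\theta,n+d+1)$. The $d+1$ B-splines active on $I_n$ have a combination $u$ that is elementary for these transitions.

By Lemma 1, we may assume that $\sigma u\ge0$ on $(\theta,\infty)$, with strict inequality almost everywhere on $(\theta,n+1)$. Then $0=\langle x-\tilde x,u\rangle=\int_\theta^\infty|x-\tilde x||u|>0$, a contradiction. ■

## IV. Bilevel signals at the critical rate

We now take one transition in each cell,

$$\Lambda=\{n+\varepsilon_n: n\in\mathbb Z\},\qquad \eta\le\varepsilon_n\le1-\eta, \tag{11}$$

as in pulse width modulation. The sampling rate equals the rate of innovation, and neither part of Corollary 1 applies.

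### A. Hat sampling kernel

**Corollary 2:** Let $d=1$. A signal satisfying (11) is determined if and only if the following random walk on $\mathbb Z$ is recurrent: from $n$, move to $n-1$ with probability $\varepsilon_n$ and to $n+1$ with probability $1-\varepsilon_n$.

*Proof:* The splines vanishing on $\Lambda$ are the multiples of the one with

$$s(0)=1,\qquad s(n+1)=-\frac{1-\varepsilon_n}{\varepsilon_n}\,s(n),$$

and $\|s\|_n\asymp|s(n)|$. The walk is that of the network with conductance $|s(n)|$ on the edge $\{n-1,n\}$. It is recurrent exactly when both half-lines have infinite resistance, which is (2). ■

The square wave of the introduction is therefore determined if and only if $\varepsilon=\frac12$. More finely, if $\varepsilon_n=\frac12-\alpha/n$ for large $|n|$, then $|s(n)|$ is of order $|n|^{4\alpha}$. This signal is determined if and only if $\alpha\le\frac14$.

### B. Random transitions

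For a spline vanishing on $\Lambda$, let $v_n=(s^{(k)}(n)/k!)_{k=0}^{d-1}$ and $q(t)=\sum_kv_{n,k}t^k$. For $0\le t\le1$, we must have $s(n+t)=q(t)-q(\varepsilon_n)(t/\varepsilon_n)^d$. Such splines therefore correspond to the solutions of

$$v_{n+1}=-M(\varepsilon_n)v_n,\qquad M(\varepsilon)_{ik}=\binom di\varepsilon^{k-d}-\binom ki,\quad 0\le i,k<d, \tag{12}$$

and $\|s\|_n\asymp|v_n|$. The matrix is invertible, because no nonzero multiple of $(1-t)^d$ vanishes at $\varepsilon$. For constant offsets, the use of oscillation matrices to study such recursions goes back to Micchelli [11].

**Theorem 2:** Let the sequence $(\varepsilon_n)$ in (11) be stationary and ergodic.

(a) The Lyapunov exponents of (12) are distinct. If one of them is zero, $x$ is almost surely determined. Otherwise, $x$ is almost surely determined on no cell.

(b) Suppose also that $(1-\varepsilon_{-n})$ has the same law as $(\varepsilon_n)$, as it does for i.i.d. offsets symmetric about $\frac12$. Then the first alternative holds for odd $d$ and the second for even $d$.

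*Proof:* We show that the exponents are distinct, and then apply Theorem 1.

1\. For $a>0$, let $P(a)=\big(\binom ki a^{k-i}\big)_{0\le i,k\le d}$. This is a positive diagonal rescaling of the Pascal matrix, so its minors are nonnegative. Let $E$ consist of the row $(1,0,\dots,0)$ followed by the first $d$ rows of $P(1-\varepsilon)$. Then $G=EP(\varepsilon)$ has nonnegative minors. By the Cauchy–Binet formula, which of them are positive does not depend on $\varepsilon$.

The rows of $G$ are $(\varepsilon^k)_k$, followed by $\big(\binom ki\big)_k$ for $0\le i<d$. Take a minor of $G$ containing its top row and last column, and clear the top row using that column. The result is $\varepsilon^d$ times the corresponding minor of $M(\varepsilon)$. So $M(\varepsilon)$ also has nonnegative minors, with a pattern independent of $\varepsilon$.

An invertible matrix with nonnegative minors and positive entries has a power with all minors positive [7]. This applies to $M(\varepsilon)$. Since the pattern is fixed, there is an $m$ such that every product of $m$ of these matrices has all minors positive.

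For $1\le p<d$, the $p$th exterior powers of these products form a compact set of positive matrices. Products drawn from such a set have a simple top exponent [15]. With the exponents in decreasing order, this says that $\lambda_p>\lambda_{p+1}$.

2\. By Oseledets' theorem [12], there are $d$ measurable invariant lines, on which $n^{-1}\log|v_n|\to\lambda_j$ as $n\to\pm\infty$. If no exponent is zero, every nonzero solution grows exponentially in at least one direction and is not recurrent.

On a line with exponent zero, $\log(|v_n|/|v_0|)$ is an ergodic sum of a bounded function with mean zero. By Atkinson's theorem [1], such a sum almost surely returns to $[-1,1]$ infinitely often in each direction. The corresponding spline is recurrent and is nonzero on every cell. Theorem 1 now gives (a).

3\. The reflection $s(t)\mapsto s(-t)$ replaces $\varepsilon_n$ by $1-\varepsilon_{-n-1}$ and changes the sign of each exponent. Under the assumption of (b), the exponents thus form a symmetric set of $d$ distinct numbers. Such a set contains zero exactly when $d$ is odd. ■

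## V. Application to bilevel images

The link with recurrence suggests a counterpart of Pólya's theorem on random walks. Let $\beta(t)=(1-|t|)_+$, and sample signals on $\mathbb R^D$ with the kernels $\prod_i\beta(t_i-n_i)$, $n\in\mathbb Z^D$. The *checkerboard* equals 1 on the unit cubes centred at lattice points with even coordinate sum, and 0 on the other cubes.

**Theorem 3:** The checkerboard is determined by these samples if and only if $D\le2$. For $D\ge3$, another bilevel image has the same samples.

*Proof:* The case $D=1$ is Corollary 2. In general, write $x-\tilde x=\sigma f$ with $0\le f\le1$. Let $\psi=\beta$ on $(-\frac12,\frac12)$ and $\psi=-\beta$ elsewhere. The samples agree exactly when

$$\int f(t)\prod_i\psi(t_i-n_i)\,dt=0,\qquad n\in\mathbb Z^D. \tag{13}$$

At signed distance $u$ from the midpoint of two adjacent integers, the left and right shifts of $\psi$ equal $\operatorname{sign}(u)(u-\frac12)$ and $\operatorname{sign}(u)(u+\frac12)$.

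1\. Let $D=2$. Fix a smooth compactly supported $\zeta$ equal to 1 near the origin, and sum (13) with the weights $\zeta(n/N)^2$. On a square of the sampling grid, in centred coordinates, the resulting test function is

$$\operatorname{sign}(uv)\,(A_0uv+A_1u+A_2v+A_3).$$

Here $A_0$ is the sum of the four corner weights, $A_1$ and $A_2$ are averages of first differences, and $4A_3$ is the mixed difference. Hence

$$A_1^2+A_2^2\le CA_0/N^2,\qquad |A_3|\le C/N^2.$$

These three coefficients vanish outside a family $\mathcal S_N$ of $O(N^2)$ squares, whose distance from the origin tends to infinity.

On each square put $q=\int f|uv|$ and $m=\int f$. Splitting at $|v|=\sqrt q$ gives $\int f|u|\le2\sqrt q$, and likewise $\int f|v|\le2\sqrt q$. Also $m\to0$ as $q\to0$. The Cauchy–Schwarz inequality yields

$$\sum A_0q\le C\Big(\sum_{\mathcal S_N}A_0q\Big)^{1/2}+C\max_{\mathcal S_N}m. \tag{14}$$

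Since $m\le1$, the left side is bounded in $N$, and so $\sum q<\infty$. The right side then tends to zero. Therefore every $q$ is zero, and $f=0$.

2\. Let $D\ge3$. To each lattice edge $(n,n+\mathbf e_i)$ attach a number $\delta_i(n)\in(-\frac14,\frac14)$. Consider the slab where $t_i-n_i-\frac12$ lies between $0$ and $\delta_i(n)$, and $|t_j-n_j|<\frac14$ for $j\ne i$. These slabs are disjoint. Let $f$ be the indicator of their union.

Along its edge, a slab contributes $(\delta^2-\delta)/2$ at $n$ and $(\delta^2+\delta)/2$ at $n+\mathbf e_i$. In each other direction it contributes the filter $(-\frac1{32},\frac7{16},-\frac1{32})$, which is invertible on $\ell^2$. Let $T_i$ apply this filter in all directions $j\ne i$, and put $\gamma_i=T_i\delta_i$. Then (13) reads $\operatorname{div}\gamma=Q(\gamma)$, where

$$\operatorname{div}\gamma=\sum_i\big(\gamma_i-\gamma_i(\cdot-\mathbf e_i)\big),\qquad Q(\gamma)=\sum_iT_i\big(\delta_i^2+\delta_i^2(\cdot-\mathbf e_i)\big).$$

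The map $Q$ is a bounded quadratic map from $\ell^2$ to $\ell^1$.

Since the simple random walk on $\mathbb Z^D$ is transient, there is a square-summable flow $\Gamma$ whose divergence is the unit impulse [9]. Convolution with $\Gamma$ maps $\ell^1$ to $\ell^2$. Let $\gamma^0$ be a small nonzero circulation around one lattice square. The map

$$\gamma\mapsto\gamma^0+\Gamma*Q(\gamma)$$

is a contraction of a small ball in $\ell^2$. Its fixed point is nonzero and solves $\operatorname{div}\gamma=Q(\gamma)$. Reversing the checkerboard on the corresponding slabs gives the second image. ■

## VI. Conclusion

- For guarded bilevel signals and every degree $d\ge1$, the cells on which the signal is determined are exactly those covered by recurrent splines vanishing at its transitions.
- With one guarded transition per cell, uniqueness for the hat kernel is the recurrence of a random walk. For symmetric i.i.d. offsets, it is decided by the parity of $d$.
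- The centred checkerboard is determined by its hat samples only in dimensions one and two.
- We have not characterized unguarded two-sided signals. Nor have we characterized uniqueness when the second signal must also have exactly one transition in each cell.

## Appendix: Elementary splines

In Lemmas 1, 2 and 4, $u$ is elementary for a locally finite set $\Lambda$ and has $K+1$ nonzero coefficients.

**Lemma 1:** The set $J=\{\bar u>0\}$ is an interval containing exactly $K$ points of $\Lambda$. The spline $u$ changes sign at each of them and has no other zero in $J$. On each of the $K+1$ resulting subintervals, $|u|$ rises and then falls.

*Proof:* Minimality implies that $J$ is connected. It also implies that the matrix of the B-splines of $u$ at the points of $\Lambda\cap J$ has a one-dimensional kernel, and hence rank $K$. By Cramer's rule and [B2], the nonzero coefficients of $u$ alternate in sign. The sequence $u_i-u_{i-1}$ therefore has $K+1$ sign changes, and $u'$ has at most $K+1$.

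The points of $\Lambda$ cut $J$ into at least $K+1$ subintervals. The spline vanishes at the ends of each and, by [B1], on no interval within $J$. So $u'$ changes sign inside each subinterval. There are thus exactly $K+1$ of them, and $u'$ changes sign once in each and nowhere else. All the assertions follow. ■

**Lemma 2:** If $\Lambda$ is guarded, then $|u|\ge c\,\bar u\,\omega$ on $\mathbb R$.

*Proof:* The case $K=0$ is clear. Let $z$ be one of the $K$ zeros, let $I_n$ be its cell, and put $a=\|u\|_n$.

1\. By Lemma 1, $|u(z+\eta/2)|$ is at least the smaller of the maxima of $|u|$ on $[z,z+\eta/2]$ and on $[z+\eta/2,z+\eta]$. Both maxima are at least $ca$, since $u$ is a polynomial on $I_n$. The same holds at $z-\eta/2$.

Call $v$ a *small perturbation* if $|v_i-u_i|\le\kappa_0|u_i|$ for all $i$. For a suitable $\kappa_0=\kappa_0(d,\eta)\in(0,1)$, such a $v$ has the sign of $u$ at all the points $z\pm\eta/2$. It has at most $K$ sign changes by [B3]. So it has exactly one near each $z$, and no others.

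2\. Since $u(z)=0$, two distinct indices $i,j$ active on $I_n$ satisfy $|u_i|,|u_j|\ge ca$. The spline

$$b=B_i/B_i(z)-B_j/B_j(z)$$

vanishes at $z$, and $|b'(z)|\ge c$ by [B4] and compactness. For a small constant $c_1$, both $u\pm c_1ab$ are small perturbations.

If $|u'(z)|<c_1a|b'(z)|$, one of them crosses zero at $z$ in the direction opposite to $u$. It then has three sign changes near $z$, contrary to step 1. Hence $|u'(z)|\ge ca$. Since $|u''|\le Ca$ inside the cell, there are constants $c_2$ and $r_0<\eta/2$ such that

$$|u(z\pm r)|\ge c_2\,r\,\bar u(z\pm r),\qquad 0<r\le r_0. \tag{15}$$

We may assume that $c_2r_0\le\kappa_0$.

3\. Fix $t\in J\setminus\Lambda$, and put $r=r_0\omega(t)$ and $v=u-\frac12c_2r\operatorname{sign}(u(t))\,\bar u$. This is a small perturbation. By (15), all its $K$ sign changes lie within distance $r$ of the zeros of $u$. Since $t$ is farther away, $v(t)$ cannot have the sign opposite to $u(t)$. Thus $|u(t)|\ge\frac12c_2r\,\bar u(t)$. ■

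**Lemma 3:** If $z_1<\dots<z_m$ form a guarded set and $\Delta=\det(B_{i_l}(z_k))>0$, then $|\partial\Delta/\partial z_k|\le C\Delta$ for every $k$. The constant does not depend on $m$.

*Proof:* Replace $z_k$ by a variable $t$ in the determinant, and call the result $u(t)$. Up to a factor, this is the only combination of the $B_{i_l}$ that vanishes at the other $m-1$ points. It is therefore elementary for them. Lemma 2 and [B1] give $\Delta=u(z_k)\ge c\,\bar u(z_k)\ge c|u'(z_k)|$. ■

**Lemma 4:** If $\Lambda$ is guarded and the B-splines of $u$ have consecutive indices, then $\|u\|_n\asymp\|u\|_{n+1}$ for adjacent cells in the support of $u$.

*Proof:* By reflection, it suffices to exclude that $\|u\|_{n+1}/\|u\|_n$ is smaller than a suitable constant. In that case, [B1] shows that $u_{n-d}$ dominates the other coefficients active on $I_n$. After scaling, $u$ is close to $(n+1-t)^d$ on this cell. It has no zero in $[n,n+1-\eta]$, so $I_n$ contains no point of $\Lambda$. Moreover, $u,u',\dots,u^{(d)}$ alternate in sign at $t^*=n+\frac12$.

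Let $B_{n-d}$ be the $k$th B-spline of $u$. It is not the last, because $I_{n+1}$ is in the support. The last coefficient of $u$ is nonzero, so Cramer's rule and [B2] place the $k$th zero of $u$ in the support of $B_{n-d}$, and hence to the left of $n$. Thus $u$ has at least $k$ sign changes between $t^*$ and the left end $\alpha=n-d-k+1$ of its support.

For $j<d$, the function $u^{(j)}$ vanishes at $\alpha$, and $u^{(j)}(t^*)u^{(j+1)}(t^*)<0$. By Rolle's theorem, each differentiation adds at least one sign change on $(\alpha,t^*]$. So $u^{(d)}$ has at least $k+d$ sign changes there. This is impossible, since it is constant on each of the $k+d$ cells between $\alpha$ and $n+1$. ■
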